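# Conditional expected shortfall with a functional covariate: a short proof of a corrected rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferraty and Quintela-del-Río (2016) stated an almost complete rate for a kernel estimator of the expected shortfall given a functional covariate, under arithmetic strong mixing. Two counterexamples show that the printed statement is false: it omits a bias term, and its second-moment assumption is too weak. With the bias restored and a higher conditional moment of the upper tail, we give a short proof under otherwise weaker assumptions. The proof does not expand the estimator, estimate a density or use uniform convergence. The only result on mixing sequences that it cites is Davydov's covariance inequality.

**Key words:** almost complete convergence; conditional expected shortfall; conditional value-at-risk; functional kernel estimator; strong mixing.

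## 1 Introduction

Market risk is commonly summarized by two numbers. The value-at-risk is the loss exceeded with a given probability $p$, and the expected shortfall is the mean loss beyond that level. When a covariate is observed, one uses their conditional versions, the CVaR and the CES. For finite-dimensional covariates, kernel estimators of the CES were studied by Scaillet (2005), Cai and Wang (2008) and Kato (2012). Ferraty and Quintela-del-Río (2016), hereafter FQ, allowed the covariate to take values in a semi-metric space, so that it may be a whole curve of past returns. Chaouch and Bouchentouf (2026) treat extreme levels in a functional location-scale model.

Let $\nu,\mu$ be the CVaR and the CES at a point $\chi$, and let $\hat\nu,\hat\mu$ be their kernel estimators. The main result of FQ, their Theorem 3.2, asserts that

$$\hat\mu-\mu=O(g^2)+O_{a.co.}\left(\sqrt{\frac{\log n}{n\phi_\chi(h)}}\right)+O\big((\hat\nu-\nu)^2\big),\tag{1}$$

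where $h,g$ are bandwidths and $\phi_\chi(h)$ is a small ball probability. Their argument, the only one we know for this statement, expands the estimator to second order in $\hat\nu-\nu$. It therefore needs uniform convergence of a conditional density estimator and of its derivative. The resulting terms are treated by separate applications of the Fuk–Nagaev inequality of Rio (2000).

Two steps of that argument go beyond its hypotheses. Display (66) of FQ discards the bias due to smoothing in the covariate, and display (70) applies an inequality stated for bounded variables to unbounded ones. We show that each omission makes (1) false. What we prove is therefore (1) with the bias restored, under a higher conditional moment assumption. In particular, we obtain (1) exactly as printed when that moment is bounded and the bias is negligible, which covers the situation tacitly assumed in those two steps.

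In place of the expansion we use an elementary inequality, Lemma 1, which is known. Its lower half is the variational formula of Rockafellar and Uryasev (2000), and the two-sided form is in Wei and Zitikis (2022, Section 2); see also Brazauskas et al. (2008). Combined with a monotonicity argument, it reduces the theorem to three kernel averages of deterministic functions, and one estimate covers all three. We also prove the required deviation bound, Lemma 2, in a few lines. It is a variant of Rio's inequality, obtained from Bernstein's blocks and the classical exponential martingale. Martingale arguments in place of coupling appear, for instance, in Dedecker and Merlevède (2016).

Section 2 defines the estimators and Section 3 states the theorem. Section 4 records two by-products, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Kernel estimators and their centering

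Let $(\mathcal X_i,Y_i)_{i\ge1}$ be distributed as $(\mathcal X,Y)$, where $Y$ is real and $\mathcal X$ takes values in a semi-metric space $(\mathcal F,d)$. Let $F(\cdot|z)$ be the conditional c.d.f. of $Y$ given $\mathcal X=z$. Fix $p\in(0,1)$ and $\chi\in\mathcal F$, with $F(\cdot|\chi)$ continuous. The CVaR and the CES satisfy

$$F(\nu|\chi)=1-p,\qquad \mu=p^{-1}\int_\nu^\infty y\,dF(y|\chi).$$

Given kernels $K_a$ and $K_s$, put $K_i=K_a(d(\chi,\mathcal X_i)/h)$ and $H(v)=\int_{-\infty}^vK_s(u)\,du$. The estimators of FQ are defined by

$$\hat F(y)=\frac{\sum_{i=1}^n K_i\,H((y-Y_i)/g)}{\sum_{i=1}^n K_i},\qquad \hat F(\hat\nu)=1-p,\qquad \hat\mu=p^{-1}\int_{\hat\nu}^\infty y\,d\hat F(y).$$

They take arbitrary values if $\sum K_i=0$. We center $\hat F$ at the deterministic c.d.f.

$$\bar F(y)=\frac{E[K_1H((y-Y_1)/g)]}{EK_1}.$$

Writing $y_+=\max(y,0)$, the bias due to smoothing in the covariate is

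$$b(h)=\frac{E[K_1\{R(\mathcal X_1)-R(\chi)\}]}{p\,EK_1},\qquad R(z)=E[(Y-\nu)_+\,|\,\mathcal X=z].$$

It is $O(h^\gamma)$ if $|R(z)-R(\chi)|\le C\,d(z,\chi)^\gamma$. With $B(\chi,h)$ the ball of center $\chi$ and radius $h$, we abbreviate

$$\phi=\phi_\chi(h)=P(\mathcal X\in B(\chi,h)),\qquad N=n\phi,\qquad r=\sqrt{(\log n)/N}.$$

## 3 Almost complete rate for the CES

We write $z_n=O_{a.co.}(u_n)$ if $\sum_nP(|z_n|>Cu_n)<\infty$ for some $C$. The mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $i$, all events $A$ determined by the pairs of index at most $i$, and all events $A'$ determined by those of index at least $i+k$. The letters $c,C$ denote positive constants, and $\mathcal N_\chi$ is a fixed neighborhood of $\chi$.

*Assumptions on the dependence.*

**(A1)** $\alpha(k)\le Ck^{-\kappa}$ for some $\kappa>0$.

**(A2)** $\sup_{i\ne i'}P(\mathcal X_i,\mathcal X_{i'}\in B(\chi,h))\le C\phi^{3/2}$.

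*Regularity assumption.*

**(A3)** For some $\Lambda>0$ and all $z\in\mathcal N_\chi$, $F(\cdot|z)$ is $\Lambda$-Lipschitz on $[\nu-1/\Lambda,\nu+1/\Lambda]$.

*Assumptions on the kernels and bandwidths.*

**(A4)** $c\,1_{B(\chi,h)}(\mathcal X_i)\le K_i\le C\,1_{B(\chi,h)}(\mathcal X_i)$, and $K_s$ is a probability density on $[-1,1]$ with mean zero.

**(A5)** $h\to0$, $g\to0$, and $N\ge cn^\tau$ for some $\tau>8/(\kappa+1)$.

*Moment assumption.*

**(M)** $\sup_{z\in\mathcal N_\chi}E(Y_+^m|\mathcal X=z)<\infty$ for some $m>3+4/\tau$.

Since $N\le n$, these assumptions force $\tau\le1$, $\kappa>7$ and $m>7$.

**Theorem 3.1** *Under (A1)–(A5) and (M),*

$$\hat\mu-\mu=b(h)+O(g^2)+O_{a.co.}\left(\sqrt{\frac{\log n}{n\phi_\chi(h)}}\right)+O\big((\hat\nu-\nu)^2\big),\tag{2}$$

*with deterministic constants in the $O$ terms.*

*Comparison with the hypotheses of FQ.* They assume their conditions (H0)–(H10) and, for some $\eta>0$ and $\kappa>(5+\sqrt{17})/2$,

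$$g\phi\ge c\,n^{\frac{3-\kappa}{\kappa+1}+\eta},\qquad \phi\le C\,n^{\frac1{1-\kappa}}.\tag{3}$$

We read these conditions as FQ use them. The compact set $S$ contains an interval around $\nu$. The left side of (H5) is $|F^{(j)}(y_1|\chi_1)-F^{(j)}(y_2|\chi_2)|$. The bounds in (H7) hold on the whole ball, and the strict monotonicity of $H$ in (H9) refers to $[-1,1]$. Their hypotheses then imply (A1)–(A5):

- (A1) is contained in (H1), and (A4) in (H7)–(H9).
- (H2) is (A2) with the larger exponent $2-1/(\kappa+1)$.
- (H4) and (H5) bound $F^{(j)}(\cdot|z)$, for some $j>1$, on a compact interval around $\nu$, uniformly for $z$ near $\chi$. The elementary inequality $\|u'\|_\infty\le C(\|u\|_\infty+\|u^{(j)}\|_\infty)$ on that interval gives (A3).
- (H10) says that $h\to0$, $r\to0$ and $g^2\le C/N$. With (3), this gives $\sqrt N\ge c\,gN\ge c\,n^{4/(\kappa+1)+\eta}$. So (A5) holds with $\tau=8/(\kappa+1)+2\eta$. In particular, their hypotheses also force $\kappa>7$.

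Only (M) is additional, and $m=(\kappa+7)/2$ is always admissible. This proves the following consequence.

**Corollary 3.2** *Assume the hypotheses of Theorem 3.2 of FQ, and that $E(Y_+^{(\kappa+7)/2}|\mathcal X=z)$ is bounded near $\chi$. Then (2) holds. Hence (1) holds if and only if $b(h)$ is itself of the order of the right side of (1). This is the case, in particular, when $b(h)=O(g^2+r)$.*

## 4 Towards weaker moments and a sharper rate

Neither result of this section is needed for Theorem 3.1.

*Weaker moments.* Condition (H3) of FQ bounds $E(Y^2|\mathcal X)$ and $E(|Y_1Y_2|\,|\,\mathcal X_1,\mathcal X_2)$. Moments of this order suffice for a rate in probability.

**Proposition 4.1** *Assume the hypotheses of Theorem 3.2 of FQ, with $E(|Y_iY_{i'}|\,|\,\mathcal X_i,\mathcal X_{i'})\le C$ for all $i\neq i'$. Then, without (M), (2) holds with $O_P(N^{-1/2})$ in place of the almost complete term.*

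*A sharper rate.* Under (H6) of FQ the conditional density vanishes at $\nu$, and their bound for $(\hat\nu-\nu)^2$ is no better than $r^{2/j}$. For independent data without covariates, Zwingmann and Holzmann (2016) showed that a slow quantile estimator need not slow down the expected shortfall. The same is true here.

**Proposition 4.2** *Assume (A1), (A2), (A4), (A5) and (M). Suppose that $\int|F(y|z)-F(y|\chi)|\,dy\le C\,d(z,\chi)^\gamma$ on $\mathcal N_\chi$ for some $\gamma>0$. Then*

$$\hat\mu-\mu=O(h^\gamma+g)+O_{a.co.}(r).$$

Under (H10), the term $g$ is absorbed by $r$.

## 5 Two counterexamples

In both examples the pairs are independent, $\mathcal X$ is uniform on $\mathcal F=[0,1]$ with the usual distance, $\chi=0$ and $p=1/2$. We take $K_a=1_{[0,1)}$ and a symmetric $C^\infty$ density $K_s$ that is positive exactly on $(-1,1)$. For some $\tau\in(0,1)$, we set $h=n^{\tau-1}$ and $g=n^{-\tau/2}$. Then $N=n^\tau$, and (3) holds for large $\kappa$.

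For every $z$, the conditional density of $Y$ will coincide on $(-\infty,2]$ with

$$f_0(y)=y^2e^{-y^2/2}/\sqrt{2\pi}.$$

Thus $\nu=0$, and (H4)–(H6) hold with $S=[-1,1]$ and $j=3$. The conditional moments in (H3) will be polynomials in the covariates. All the hypotheses of FQ are therefore satisfied.

Put $t_n=n^{-\tau/7}$. For large $n$ we have $\bar F(t_n)\ge\frac12+ct_n^3$ and $\bar F(-t_n)\le\frac12-ct_n^3$, while $r=o(t_n^3)$. Lemma 3 of the Appendix, applied to indicators, gives

$$\sum_nP(|\hat\nu|>t_n)<\infty.\tag{4}$$

### 5.1 The bias cannot be omitted

Let $\tau=4/5$ and $Y=\varepsilon+\mathcal X\,1\{\varepsilon>2\}$, where $\varepsilon$ has density $f_0$ and is independent of $\mathcal X$. Then (M) holds and $R(z)-R(0)=zP(\varepsilon>2)$, so

$$b(h)=P(\varepsilon>2)\,n^{-1/5}.$$

However, $g^2$, $r$ and $t_n^2=n^{-8/35}$ are all $o(n^{-1/5})$. By (2) and (4), statement (1) fails, even in probability.

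### 5.2 Second moments are not enough

Take any $\tau\in(0,1)$ and put $s=1+1/\tau>2$. Let $Y$ be independent of $\mathcal X$, so that $b(h)=0$. Choose its density to be $f_0$ on $(-\infty,2]$ and positive beyond, with $P(Y>y)=y^{-s}$ for large $y$.

Let $E_n$ be the event that $\mathcal X_i<h$ and $Y_i>(\mu+2)N$ for some $i\le n$. By independence, $P(E_n)\sim cN^{1-s}=c/n$. By (4), and by (7) below with $\psi_n=1$, we have $|\hat\nu|\le t_n$ and $\sum K_i\le2N$ outside events of summable probability. On the rest of $E_n$,

$$\hat\mu=\hat\nu+2\int(y-\hat\nu)_+\,d\hat F(y)\ \ge\ -t_n+\frac{(\mu+2)N-g-t_n}{N}=\mu+2-o(1).$$

Since $\sum 1/n=\infty$, both (1) and (2) fail, although all moments of order below $1+1/\tau$ are finite. So the exponent in (M) must grow like $1/\tau$ as $\tau\to0$. We do not claim that the threshold $3+4/\tau$ is optimal.

## 6 Conclusions

The rate of FQ holds once the covariate bias is included and the upper tail has enough moments, and neither correction can be dropped. Its proof needs only the monotonicity of $\hat F$ and the concentration of three kernel averages. No convergence result for the CVaR estimator is used, nor any smoothness of the kernels. We leave open the smallest admissible exponent in (M).

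## A Proofs in detail

We use the inequality of Davydov (1968) in the following form. If $Z$ and $Z'$ are functions of two pairs whose indices differ by $k\ge1$, then

$$|\mathrm{Cov}(Z,Z')|\le C\,\alpha(k)^{1/2}\,\|Z\|_4\|Z'\|_4,\tag{5}$$

with $C$ an absolute constant. Asymptotic statements are for large $n$. We state three lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 1** *Let $G$ be a continuous c.d.f. with $\int y_+\,dG<\infty$, and let $G(v)=1-p$. For every real $t$,*

$$0\le pt+\int(y-t)_+\,dG(y)-\int_v^\infty y\,dG(y)\le|v-t|\,|G(t)-(1-p)|.$$

**Lemma 2** *Let $\xi_i$ be a centered, square integrable function of $(\mathcal X_i,Y_i)$. Cut $\{1,\dots,n\}$ into $L$ consecutive blocks of length $q$, the last possibly shorter, and let $U_l$ be the sum of the $\xi_i$ over block $l$. For every $x>0$,*

$$P\Big(\sum_i\xi_i>\sum_lEU_l^2+2x+1\Big)\le2e^{-x}+eL\alpha(q)+\sum_lP(U_l>1).$$

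**Lemma 3** *Assume (A1), (A2), (A4), (A5) and (M). If $\psi_n$ are deterministic Borel functions with $0\le\psi_n(y)\le C(1+y_+)$, then*

$$\int\psi_n\,d\hat F-\int\psi_n\,d\bar F=O_{a.co.}(r).$$

*Assumption (M) is not needed if the $\psi_n$ are uniformly bounded.*

**PROOF OF THEOREM 3.1.** Put $\delta=\hat\nu-\nu$ and $\Delta=\hat F-\bar F$. Since $p\mu=p\nu+R(\chi)$, Lemma 1 with $G=\hat F$ and $t=\nu$ gives

$$p(\hat\mu-\mu)=\int(y-\nu)_+\,d\hat F(y)-R(\chi)-\rho,\qquad0\le\rho\le|\delta|\,|\hat F(\nu)-(1-p)|.\tag{6}$$

*The linear term.* The function $(y-\nu)_+$ is 1-Lipschitz and affine on each side of $\nu$, and $K_s$ has mean zero. Hence

$$\Big|\int(y+gu-\nu)_+K_s(u)\,du-(y-\nu)_+\Big|\le g\,1\{|y-\nu|<g\}.$$

By (A3), $P(|Y-\nu|<g\,|\,\mathcal X=z)\le2\Lambda g$ on $\mathcal N_\chi$. Therefore

$$\int(y-\nu)_+\,d\bar F(y)=R(\chi)+p\,b(h)+O(g^2).$$

By Lemma 3, replacing $\bar F$ by $\hat F$ adds $O_{a.co.}(r)$.

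*The remainder.* Consider the deterministic numbers $\beta=\bar F(\nu)-(1-p)$ and $t=\nu-\beta/(2\Lambda)$. Once $g\le1/(2\Lambda)$, the mixture $\bar F$ is $\Lambda$-Lipschitz between $t$ and $\nu$, so $|\bar F(t)-\bar F(\nu)|\le|\beta|/2$.

Suppose $\beta\ge0$. If $\hat\nu\le t$, then $\beta\le2\Lambda|\delta|$. If $\hat\nu>t$, then $\hat F(t)\le1-p\le\bar F(t)-\beta/2$, so $\beta\le2|\Delta(t)|$. The case $\beta<0$ is symmetric. In all cases,

$$|\hat F(\nu)-(1-p)|\le|\beta|+|\Delta(\nu)|\le2\Lambda|\delta|+2|\Delta(t)|+|\Delta(\nu)|.$$

Lemma 3, applied to indicators, shows that $\Delta(t)$ and $\Delta(\nu)$ are $O_{a.co.}(r)$. Thus $\rho\le(2\Lambda+1)\delta^2+O_{a.co.}(r^2)$, and (6) gives (2). ∎

**Proof of Lemma 1.** Since $\int_v^\infty y\,dG=pt+\int_v^\infty(y-t)\,dG$, the middle expression equals $\int_J|y-t|\,dG(y)$, where $J$ is the interval between $t$ and $v$. This interval has length $|v-t|$ and mass $|G(t)-(1-p)|$. ∎

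**Proof of Lemma 2.** Let $\mathcal G_l$ be the $\sigma$-field generated by the pairs in the first $l$ blocks, trivial for $l\le0$. Put

$$V_l=e^{\min(U_l,1)}\in(0,e],\qquad M_l=E(V_l|\mathcal G_{l-2}),\qquad D_l=(M_l-EV_l)_+.$$

With $A=\{M_l>EV_l\}\in\mathcal G_{l-2}$, the definition of $\alpha$ gives

$$ED_l=\mathrm{Cov}(V_l,1_A)=\int_0^e\mathrm{Cov}(1\{V_l>v\},1_A)\,dv\le e\,\alpha(q).$$

Since $e^{\min(u,1)}\le1+u+u^2$ for all real $u$, we also have $\log M_l\le M_l-1\le EU_l^2+D_l$.

Let $\Pi_0$ and $\Pi_1$ be the products of the $V_l/M_l$ over even and odd $l$ respectively. Each has mean one, by successive conditioning. If all $U_l\le1$, then

$$\sum_lU_l=\log\Pi_0+\log\Pi_1+\sum_l\log M_l\le\log\Pi_0+\log\Pi_1+\sum_lEU_l^2+\sum_lD_l.$$

By Markov's inequality, each of $\log\Pi_0$ and $\log\Pi_1$ exceeds $x$ with probability at most $e^{-x}$, and $\sum_lD_l$ exceeds $1$ with probability at most $eL\alpha(q)$. ∎

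**Proof of Lemma 3.** Put $Z_i=K_i\int\psi_n(Y_i+gu)K_s(u)\,du\ge0$. By (A4) and (M), $EZ_i^s\le C\phi$ for $1\le s\le m$. For bounded $\psi_n$ this holds without (M), for any fixed $m>3+4/\tau$. We claim that

$$\sum_{i=1}^n(Z_i-EZ_i)=O_{a.co.}(Nr).\tag{7}$$

By Hölder's inequality and (A2), $\mathrm{Cov}(Z_i,Z_{i+k})\le EZ_iZ_{i+k}\le C\|Z_1\|_4^2\,\phi^{3/4}$. Combining this with (5) and $\min(u,v)\le u^{1/3}v^{2/3}$, we get

$$\mathrm{Cov}(Z_i,Z_{i+k})\le C\phi^{1/2}\min\{\alpha(k),\phi^{3/2}\}^{1/2}\le C\phi\,\alpha(k)^{1/6}.$$

As $\kappa>7$, the series $\sum_k\alpha(k)^{1/6}$ converges. So the variance of a sum of $Z_i$ over a block is at most $C\phi$ times the length of the block.

Apply Lemma 2 with $\xi_i=\pm r(Z_i-EZ_i)$, $q=\lceil N^{1/4}\rceil$ and $x=2\log n$. Then $\sum_lEU_l^2\le Cr^2N=C\log n$ and $L\le2n/q$. The first error term is $2n^{-2}$. The second satisfies

$$L\alpha(q)\le Cnq^{-\kappa-1}\le Cn^{1-\tau(\kappa+1)/4}.$$

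For the third, $\|U_l\|_m\le2rq\|Z_1\|_m$ and Markov's inequality give

$$\sum_lP(U_l>1)\le CNq^{m-1}r^m\le C(\log n)^{m/2}\,n^{-\tau(m-3)/4}.$$

These bounds are summable in $n$, because $\tau(\kappa+1)>8$ and $\tau(m-3)>4$. Since $(\log n)/r=Nr$, this proves (7).

Finally, let $\theta=\int\psi_n\,d\bar F=EZ_1/EK_1$, which is bounded. Then

$$\int\psi_n\,d\hat F-\theta=\frac{\sum(Z_i-EZ_i)-\theta\sum(K_i-EK_i)}{\sum K_i}.$$

By (7) for $\psi_n$ and for the constant $1$, the numerator is $O_{a.co.}(Nr)$. The denominator is $nEK_1+O_{a.co.}(Nr)$, hence at least $cN$ outside events of summable probability. ∎

This completes the proof of Theorem 3.1. It remains to prove the two results of Section 4.

**PROOF OF PROPOSITION 4.1.** It suffices to prove (7) with $O_P(\sqrt N)$ on the right, since the rest of the argument is unchanged. Splitting $Z_i$ into two nonnegative terms, we may assume that $Z_i\le CK_i$ for all $i$, or that $Z_i\le CK_i|Y_i|$ for all $i$.

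Take $q=\lceil\phi^{-\kappa/(\kappa+1)}\rceil\le n$. The moment assumptions and (H2) give $EZ_i^2\le C\phi$, and $EZ_iZ_{i'}\le C\phi/q$ for $i\ne i'$. Fix $\epsilon>0$ and let $\xi_i=\pm\epsilon N^{-1/2}(Z_i-EZ_i)$. Then, using (3) for the last limit,

$$\sum_lP(U_l>1)\le\sum_lEU_l^2\le C\epsilon^2,\qquad L\alpha(q)\le Cn\phi^\kappa\to0.$$

Lemma 2 with $x=1/\epsilon$ gives a constant $C_\epsilon$ such that

$$P\Big(\Big|\sum(Z_i-EZ_i)\Big|>C_\epsilon\sqrt N\Big)\le4e^{-1/\epsilon}+C\epsilon^2+o(1).$$

As $\epsilon$ is arbitrary, the result follows. ∎

**PROOF OF PROPOSITION 4.2.** Let $\bar F(\bar\nu)=1-p$ and $\bar\mu=p^{-1}\int_{\bar\nu}^\infty y\,d\bar F$. By Lemma 1, $p\bar\mu$ and $p\mu$ are the minima over $t$ of $pt+\int_t^\infty(1-G(y))\,dy$, for $G=\bar F$ and $G=F(\cdot|\chi)$ respectively. Moreover, $\bar F$ is a mixture of the laws $F(\cdot|z)$, $z\in B(\chi,h)$, shifted by at most $g$. Hence

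$$p|\bar\mu-\mu|\le\int|\bar F(y)-F(y|\chi)|\,dy\le Ch^\gamma+g.$$

By monotonicity and the continuity of $F(\cdot|\chi)$, it follows that $\bar F\to F(\cdot|\chi)$ pointwise. Choose $T$ with $F(-T|\chi)<1-p<F(T|\chi)$. Then $|\bar\nu|\le T$ for large $n$. By Lemma 3, also $|\hat\nu|\le T$ outside events of summable probability. When both bounds hold, Lemma 1 with $G=\hat F$ and $t=\bar\nu$ gives

$$p|\hat\mu-\bar\mu|\le\Big|\int(y-\bar\nu)_+\,d(\hat F-\bar F)(y)\Big|+2T\,|\hat F(\bar\nu)-\bar F(\bar\nu)|.$$

The right side is $O_{a.co.}(r)$ by Lemma 3. ∎
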